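\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}

\title{A Short Proof of the Second-Order Weak Error Bound for Stochastic Gradient Descent in Hilbert Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stochastic gradient descent (SGD) is often studied by replacing its sampling noise with Gaussian noise of the same covariance. Cerrai, Li, Nair and Yoon~\cite{CLNY} showed that, in a Hilbert space, this replacement causes a weak error of second order in the step size. Their proof differentiates the Gaussian transition operator three times and solves a coupled system of recursions.

We give a short proof that needs neither step. We propagate only the Lipschitz constant of a test functional and the size of its cubic Taylor remainder, and one algebraic identity takes the place of the higher-order chain rule. The hypotheses are unchanged, the class of test functionals is larger, and the explicit constant is smaller.
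\end{abstract}

\section{Introduction}

When the unknown in an optimization problem is a function, as in many inverse problems, stochastic gradient descent (SGD) runs in a Hilbert space $H$. Its sampling noise is awkward to compute with, and it is convenient to substitute Gaussian noise of the same covariance. This leads to the stochastic modified equation (SME) of Li, Tai and E~\cite{LTE}.

Cerrai, Li, Nair and Yoon~\cite{CLNY} carried the construction over to $H$. Their main theorem compares two Markov chains with the same step size $\eta$:
\begin{itemize}
\item the chain $\phi_n$ produced by SGD;
\item the chain $\tilde\varphi_n$ produced by the Euler--Maruyama scheme for the SME.
\end{itemize}
It states that $\E g(\phi_n)-\E g(\tilde\varphi_n)=O(\eta^2)$ for $n\eta\le T$, with an explicit constant, whenever the first three derivatives of $g$ are bounded \cite[Theorem 4.5]{CLNY}.

The outer layer of such a proof is the replacement method of Lindeberg~\cite{Lindeberg}, in the operator form of Trotter~\cite{Trotter}, and it takes a few lines. The work lies in showing that $g$ remains regular under repeated application of the transition operator $A$ of $\tilde\varphi_n$. In~\cite{CLNY} this is done by computing three derivatives of $Ag$ under the expectation, estimating each of them, solving the three resulting recursions, and bounding the coefficients of the solution. The recursions can be avoided by showing that a single $C^k$ norm grows by a factor $1+O(\eta)$ per step, as Feng, Li and Liu do in $\mathbb R^d$ \cite[Theorem 2.1]{FLL}. Oprea, Li and Yang take such an inequality as a hypothesis in their Wasserstein version of the theorem, and give pathwise sufficient conditions for it \cite[Assumption (A3)]{OLY}. Verifying it still calls for all three derivatives of $Ag$. In infinite dimensions even their existence needs an argument, since a Gaussian step can be almost surely discontinuous in its starting point (Remark~\ref{rem:flow}).

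We avoid these derivatives by means of two observations. First, replacement only requires that a functional stay within $M\|h\|^3$ of some quadratic polynomial around each point. This property passes from $f$ to $Af$ by substituting one expansion into another. No limit is exchanged with an expectation, and no trilinear term is computed. Second, if $f$ is also $L$-Lipschitz, the quadratic coefficient is automatically bounded by $2\sqrt{LM}$, so it needs no recursion of its own. Since $L$ is trivial to propagate, a single estimate remains, the one for $M$.

The result is a self-contained proof of \cite[Theorem 4.5]{CLNY}, including its constant. We keep from~\cite{CLNY} the telescoping sum, the cancellation of two moments and the use of a Gaussian fourth moment, and from~\cite{FLL} the device of iterating one norm. The tools behind the two observations are also classical. Smoothness is measured by pointwise polynomial approximation in~\cite{CZ}, and the bound $2\sqrt{LM}$ is Landau's interpolation argument~\cite{Landau}. That replacement needs less than a third derivative is familiar from Zolotarev's metrics~\cite{Zolotarev}. Our contribution is to use these tools for the propagation step, Lemma~\ref{lem:prop}, which does the work of Lemma 4.3, Corollary 4.4 and Appendix B of~\cite{CLNY}.

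Section~\ref{sec:prelim} contains the elementary facts we need, and Section~\ref{sec:setting} describes the two chains. The theorem is proved in Section~\ref{sec:weak}. Appendix~\ref{app} checks that our constant is at most the original one.

\section{Preliminaries}\label{sec:prelim}

We need a moment bound for Gaussian vectors and a class of test functionals. Throughout, $H$ and $U$ are real separable Hilbert spaces with orthonormal bases $(e_i)$ and $(\tilde e_j)$. We write $\mathcal L_2(U,H)$ for the Hilbert--Schmidt operators, with norm $\|\cdot\|_{\mathcal L_2}$, and $L^p$ for $L^p(\Omega,H)$.

\subsection{Gaussian Noise in a Hilbert Space}

A standard cylindrical Gaussian vector $\xi$ on $U$ is given by independent standard normal variables $\xi^j$. For $S\in\mathcal L_2(U,H)$, the series $S\xi=\sum_j\xi^jS\tilde e_j$ converges in $L^2$ to a centered Gaussian vector with covariance $SS^*$. For $a\in H$,
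\begin{equation}\label{eq:gauss}
\|a+S\xi\|_{L^2}^2=\|a\|^2+\|S\|_{\mathcal L_2}^2,\qquad
\|a+S\xi\|_{L^4}^2\le\|a\|^2+3\|S\|_{\mathcal L_2}^2 .
\end{equation}
Indeed, $Z_i=\langle a+S\xi,e_i\rangle$ is normal with mean $a_i=\langle a,e_i\rangle$ and variance $s_i^2=\|S^*e_i\|^2$, which gives the equality. The inequality follows from
\[
\E Z_i^4=a_i^4+6a_i^2s_i^2+3s_i^4\le(a_i^2+3s_i^2)^2
\]
and the triangle inequality in $L^2(\Omega)$ applied to $\sum_iZ_i^2$.

\subsection{Quadratic Expansions in Hilbert Spaces}

If a map $F$ from $H$ to a Banach space is $m$ times Fr\'echet differentiable, Taylor's inequality~\cite{Cartan} states that
\begin{equation}\label{eq:taylor}
\Big\|F(x+h)-\sum_{j=0}^{m-1}\frac1{j!}D^jF(x)(h,\dots,h)\Big\|\le\frac{\|D^mF\|_\infty}{m!}\,\|h\|^m ,
\end{equation}
where $\|D^mF\|_\infty$ is the supremum over $H$ of the multilinear operator norm. For test functionals, we turn the case $m=3$ into a definition.

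\begin{definition}
The class $\mathcal T$ consists of the Lipschitz functionals $f:H\to\mathbb R$ for which there is $M\ge0$ with the following property. For every $x\in H$ there are a bounded linear form $\ell_x$ and a bounded symmetric bilinear form $q_x$ such that
\begin{equation}\label{eq:exp}
|f(x+h)-f(x)-\ell_x(h)-q_x(h,h)|\le M\|h\|^3\qquad\text{for all }h\in H.
\end{equation}
We write $L(f)$ for the Lipschitz constant of $f$ and $M(f)$ for the least such $M$.
\end{definition}

The least $M$ exists because the forms are unique, by the next lemma. The test class $\mathcal G$ of~\cite{CLNY} consists of the functionals with bounded Fr\'echet derivatives of orders $1$, $2$ and $3$. By \eqref{eq:taylor},
\begin{equation}\label{eq:G}
\mathcal G\subset\mathcal T,\qquad L(g)\le\|Dg\|_\infty,\quad M(g)\le\tfrac16\|D^3g\|_\infty\quad\text{for }g\in\mathcal G.
\end{equation}

\begin{lemma}\label{lem:landau}
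Let $f$ be $L$-Lipschitz and satisfy \eqref{eq:exp}. Then $\ell_x(h)$ and $q_x(h,h')$ are determined by $f$ and are jointly Borel in all their arguments. Moreover,
\[
\|\ell_x\|\le L,\qquad\|q_x\|\le2\sqrt{LM}.
\]
\end{lemma}

\begin{proof}
By \eqref{eq:exp}, $\ell_x(h)=\lim_{t\to0}(f(x+th)-f(x))/t$, which gives the claims about $\ell_x$. Adding the expansions at $th$ and $-th$, for $t>0$, gives
\[
\Big|q_x(h,h)-\frac{f(x+th)+f(x-th)-2f(x)}{2t^2}\Big|\le Mt\|h\|^3 .
\]
Letting $t\to0$ and polarizing shows that $q$ is unique and Borel. For $\|h\|=1$ the same inequality gives $|q_x(h,h)|\le\inf_{t>0}(L/t+Mt)=2\sqrt{LM}$. This bounds $\|q_x\|$, because $q_x$ is symmetric and $H$ is a Hilbert space.
\end{proof}

\section{SGD and the Discretized Modified Equation}\label{sec:setting}

Let $b:H\to H$ and $\sigma:H\to\mathcal L_2(U,H)$. Let $\gamma$ be a random variable with values in a measurable space $\Gamma$, and let $V:H\times\Gamma\to H$ be measurable. Starting from the same deterministic point $\phi_0=\tilde\varphi_0\in H$, define
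\begin{align}
\phi_{n+1}&=\phi_n+\eta b(\phi_n)+\eta V(\phi_n;\gamma_n),\label{eq:sgd}\\
\tilde\varphi_{n+1}&=\tilde\varphi_n+\eta b(\tilde\varphi_n)+\eta\sigma(\tilde\varphi_n)\xi_n,\label{eq:em}
\end{align}
where the $\gamma_n$ are independent copies of $\gamma$ and the $\xi_n$ are independent copies of $\xi$.

For an objective $\mathcal F=\E\mathcal F_\gamma$, the choice $b=-\nabla\mathcal F$ and $V(\cdot\,;\gamma)=\nabla\mathcal F-\nabla\mathcal F_\gamma$ makes \eqref{eq:sgd} the SGD iteration. Iteration \eqref{eq:em} is the Euler--Maruyama scheme for the SME $d\varphi_t=b(\varphi_t)\,dt+\sqrt\eta\,\sigma(\varphi_t)\,dW_t$, with $\xi_n=\eta^{-1/2}(W_{(n+1)\eta}-W_{n\eta})$.

Our assumptions are those of \cite[Theorem 4.5]{CLNY}.
\begin{itemize}
\item[(A1)] For each $x$, the vector $V(x;\gamma)$ is centered and has covariance operator $Q(x)=\sigma(x)\sigma(x)^*$.
\item[(A2)] The maps $b$ and $\sigma$ have bounded Fr\'echet derivatives of orders $1,2,3$.
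\item[(A3)] $\mathcal D:=\sup_{x\in H}\E\big(\|\sigma(x)\xi\|^3+\|V(x;\gamma)\|^3\big)<\infty$.
\end{itemize}
In~\cite{CLNY}, (A1) is arranged by taking $U=L^2_\Gamma$ and $\sigma(x)u=\E[V(x;\gamma)u(\gamma)]$. The particular factorization of $Q$ will not matter. As in that paper, we put
\[
J_i=\big(\|D^ib\|_\infty^2+\|D^i\sigma\|_\infty^2\big)^{1/2},\qquad i=1,2,3.
\]
By (A2) and (A3), all iterates belong to $L^1$, so Lipschitz functionals of them are integrable.

\section{Weak Error Analysis}\label{sec:weak}

We assume (A1)--(A3) from now on. Our goal, made precise in Theorem~\ref{thm:main}, is the following.

\begin{theorem}[informal version]
For $g\in\mathcal T$, the expectations $\E g(\phi_k)$ and $\E g(\tilde\varphi_k)$ differ by $O(\eta^2)$, uniformly over $k\eta\le T$.
\end{theorem}

Write $\Phi(x)=x+\eta b(x)+\eta\sigma(x)\xi$. The transition operators of \eqref{eq:em} and \eqref{eq:sgd} are
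\[
Af(x)=\E f(\Phi(x)),\qquad Bf(x)=\E f\big(x+\eta b(x)+\eta V(x;\gamma)\big).
\]
The quantity $\E(A^{k-n}g)(\phi_n)$ equals $\E g(\tilde\varphi_k)$ for $n=0$ and $\E g(\phi_k)$ for $n=k$. Summing its successive differences and using the Markov property gives
\begin{equation}\label{eq:tele}
\E g(\tilde\varphi_k)-\E g(\phi_k)=\sum_{m=0}^{k-1}\E\big[\big((A-B)A^mg\big)(\phi_{k-1-m})\big].
\end{equation}
It therefore suffices to show two things:
\begin{itemize}
\item $A-B$ is of order $\eta^3$ on $\mathcal T$;
\item $A$ maps $\mathcal T$ into itself, with growth factor $1+O(\eta)$.
\end{itemize}
The second also ensures that all terms in \eqref{eq:tele} are well defined.

\subsection{One step error and propagation of the remainder}

\begin{lemma}[One-step Error]\label{lem:one}
For $f\in\mathcal T$ and $x\in H$,
\[
|Af(x)-Bf(x)|\le\eta^3\mathcal D\,M(f).
\]
\end{lemma}

\begin{proof}
Let $y=x+\eta b(x)$, and let $Z$ be either $\sigma(x)\xi$ or $V(x;\gamma)$. Since $\E Z=0$, \eqref{eq:exp} gives
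\[
|\E f(y+\eta Z)-f(y)-\eta^2\,\E q_y(Z,Z)|\le\eta^3M(f)\,\E\|Z\|^3 .
\]
Let $R$ be the self-adjoint operator representing $q_y$. By Parseval's identity, $\E q_y(Z,Z)=\sum_i\langle Q(x)Re_i,e_i\rangle$ for both choices of $Z$. Subtracting the two expansions proves the claim.
\end{proof}

For the second step, fix $\bar\eta>0$ and any $\kappa>0$ such that
\begin{equation}\label{eq:kappa}
\kappa\ge\|Db\|_\infty+\tfrac32\bar\eta\|D\sigma\|_\infty^2 .
\end{equation}
We measure $f\in\mathcal T$ by
\begin{equation}\label{eq:N}
N(f)=M(f)+\theta L(f),\qquad\theta=\frac1{3\kappa}\Big(\frac{J_2^2}{\kappa}+\frac{J_3}6\Big).
\end{equation}

\begin{lemma}[Propagation]\label{lem:prop}
Let $0<\eta\le\bar\eta$ and $\lambda=1+\kappa\eta$. If $f\in\mathcal T$, then $Af\in\mathcal T$ and $N(Af)\le\lambda^4N(f)$.
\end{lemma}

\begin{proof}
Write $L=L(f)$ and $M=M(f)$, and fix $x\in H$.

\medskip\noindent\emph{Step 1: expansion of $\Phi$.}
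Regard $\Phi$ as a map from $H$ to $L^2$. By \eqref{eq:gauss}, $(a,S)\mapsto a+S\xi$ is a linear isometry from $H\oplus\mathcal L_2(U,H)$ into $L^2$. Hence, by (A2), $\Phi$ is three times differentiable and $\|D^i\Phi\|_\infty\le\eta J_i$ for $i=2,3$. For $h\in H$ put
\[
\delta=\Phi(x+h)-\Phi(x),\qquad u=D\Phi(x)h,\qquad v=\tfrac12D^2\Phi(x)(h,h).
\]
By \eqref{eq:gauss} and \eqref{eq:kappa},
\[
\|\delta\|_{L^4}^2\le\big((1+\eta\|Db\|_\infty)^2+3\eta^2\|D\sigma\|_\infty^2\big)\|h\|^2\le\lambda^2\|h\|^2 .
\]
In particular $\Phi$ is $\lambda$-Lipschitz, so $L(Af)\le\lambda L$ and $\|\delta+u\|_{L^2}\le2\lambda\|h\|$. By \eqref{eq:taylor},
\[
\|\delta-u\|_{L^2}\le\tfrac12\eta J_2\|h\|^2,\qquad
\|\delta-u-v\|_{L^2}\le\tfrac16\eta J_3\|h\|^3 .
\]

\noindent\emph{Step 2: substitution.}
Let $Y=\Phi(x)$. By Lemma~\ref{lem:landau},
\[
\ell(X)=\E\,\ell_Y(X),\qquad q(X,X')=\E\,q_Y(X,X')
\]
define a linear form and a symmetric bilinear form on $L^2$, of norms at most $L$ and $2\sqrt{LM}$. They do not depend on $h$. Apply \eqref{eq:exp} at the point $Y$ with increment $\delta$, and take expectations:
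\[
|Af(x+h)-Af(x)-\ell(\delta)-q(\delta,\delta)|\le M\,\E\|\delta\|^3\le\lambda^3M\|h\|^3 .
\]
Now use the identity
\begin{equation}\label{eq:key}
\ell(\delta)+q(\delta,\delta)=\ell(u)+\big[\ell(v)+q(u,u)\big]+\ell(\delta-u-v)+q(\delta-u,\delta+u).
\end{equation}
On the right, $\ell(u)$ is a bounded linear form in $h$, and the bracket is a bounded quadratic form in $h$. By Step 1, the last two terms are bounded in absolute value by $\frac16\eta J_3L\|h\|^3$ and $2\lambda\eta J_2\sqrt{LM}\,\|h\|^3$. Thus $Af\in\mathcal T$, and
\[
M(Af)\le\lambda^3M+2\lambda\eta J_2\sqrt{LM}+\tfrac16\eta J_3L .
\]
Finally, insert $2J_2\sqrt{LM}\le\kappa M+J_2^2L/\kappa$ and add $\theta L(Af)\le\lambda\theta L$. By the definition of $\theta$,
\[
N(Af)\le(\lambda^3+\lambda\kappa\eta)M+\lambda(1+3\kappa\eta)\,\theta L\le\lambda^4(M+\theta L).\qedhere
\]
\end{proof}

\subsection{Global Error Bound}

\begin{theorem}[Weak Error Bound]\label{thm:main}
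Assume \textnormal{(A1)--(A3)}. Let $T,\bar\eta>0$, and let $\kappa$, $\theta$ and $N$ be as in \eqref{eq:kappa}--\eqref{eq:N}. Then, for every $\phi_0\in H$, $g\in\mathcal T$ and $0<\eta\le\bar\eta$,
\begin{equation}\label{eq:main}
\max_{0\le k\le\lfloor T/\eta\rfloor}\big|\E g(\tilde\varphi_k)-\E g(\phi_k)\big|
\le\eta^2\,\mathcal D\,N(g)\,\frac{e^{4\kappa T}-1}{4\kappa}.
\end{equation}
In particular this holds for every $g\in\mathcal G$, and then $N(g)\le\frac16\|D^3g\|_\infty+\theta\|Dg\|_\infty$.
\end{theorem}

\begin{proof}
Lemma~\ref{lem:prop} gives $A^mg\in\mathcal T$ and $M(A^mg)\le N(A^mg)\le\lambda^{4m}N(g)$. By \eqref{eq:tele} and Lemma~\ref{lem:one},
\[
\big|\E g(\tilde\varphi_k)-\E g(\phi_k)\big|\le\eta^3\mathcal D\,N(g)\,\frac{\lambda^{4k}-1}{\lambda^4-1}.
\]
Since $\lambda^{4k}\le e^{4\kappa T}$ for $k\eta\le T$, and $\lambda^4-1\ge4\kappa\eta$, we obtain \eqref{eq:main}. The last assertion follows from \eqref{eq:G}.
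\end{proof}

\begin{remark}
For $g\in\mathcal G$ and $\kappa=\|Db\|_\infty+\frac32\bar\eta J_1^2$, the right side of \eqref{eq:main} is at most $4/9$ of the bound in \cite[Theorem 4.5]{CLNY}; see Appendix~\ref{app}. That theorem therefore follows with its stated constant. (For $\eta=0$ both chains are constant and there is nothing to prove.) The constant of~\cite{CLNY} is defined only when $\|Db\|_\infty>0$, whereas Theorem~\ref{thm:main} also covers constant drift.
\end{remark}

\begin{remark}\label{rem:flow}
Under \textnormal{(A1)--(A3)}, $\Phi$ cannot in general be differentiated sample by sample. Here is a variant of Skorokhod's example, on which see~\cite{GP}. Let $H=\ell^2$, let $\gamma=(\gamma^i)$ consist of independent uniform signs, and put
\[
\mathcal F_\gamma(x)=\tfrac12\chi(\|x\|^2)\sum_i\gamma^ix_i^2,
\]
where $\chi$ is smooth, compactly supported and equal to $1$ near $0$. With $\sigma$ as in~\cite{CLNY}, the assumptions hold. For small $x$ we have $\sigma(x)\xi=-(x_i\zeta_i)_i$, with independent standard normal $\zeta_i$. The points $x^{(i)}=e_i/\sqrt{\log i}$ tend to $0$, yet $\limsup_i\|\sigma(x^{(i)})\xi\|=\sqrt2$ almost surely. So no version of $\Phi$ is continuous at $0$. The proof of Lemma~\ref{lem:prop} is unaffected, since it uses only moments of $\delta$, $u$ and $v$.
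\end{remark}

\section{Conclusion}

The second-order agreement between SGD and the discretized SME follows from two facts about quadratic expansions. The two noises give the same expectation to every quadratic polynomial, and by \eqref{eq:key} a Gaussian step turns a quadratic expansion into another one at a cost $1+O(\eta)$. Like the theorem of~\cite{CLNY}, the result requires uniform bounds on the derivatives of the coefficients and on the third moments of the noise. We have not addressed the extension to polynomial growth proposed there.

\appendix
\section{Comparison with the original constant}\label{app}

Let $g\in\mathcal G$. Write $g_i=\|D^ig\|_\infty$ and $\beta=\|Db\|_\infty$, and suppose $\beta>0$. The bound of \cite[Theorem 4.5]{CLNY} is $\eta^2\mathcal D\,\mathcal C_{g,b,\sigma}(\bar\eta)$, where $\mathcal C_{g,b,\sigma}(\bar\eta)$ is a sum of three nonnegative terms. The first is
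\[
\bar A_1\,\frac{\exp\big(T(4\beta+6\bar\eta J_1^2)\big)-1}{4\beta}.
\]
With $c=(1+2\bar\eta\beta+\bar\eta^2J_1^2)^{1/2}\ge1$, the definitions in \cite[Appendix B]{CLNY} give
\begin{align*}
\bar A_1&=g_3+\Big(g_2+\frac{g_1J_2}\beta\Big)\frac{cJ_2}{2\beta}+\frac1{2\beta}\Big(\frac{c\,g_1J_2^2}{2\beta}+g_1J_3\Big)\\
&\ge g_3+\Big(\frac{3J_2^2}{4\beta^2}+\frac{J_3}{2\beta}\Big)g_1 .
\end{align*}
Take $\kappa=\beta+\frac32\bar\eta J_1^2$, which satisfies \eqref{eq:kappa}. Since $\kappa\ge\beta$,
\[
N(g)\le\frac{g_3}6+\Big(\frac{J_2^2}{3\beta^2}+\frac{J_3}{18\beta}\Big)g_1\le\frac49\,\bar A_1 .
\]
As $4\kappa=4\beta+6\bar\eta J_1^2$, we conclude that
\[
N(g)\,\frac{e^{4\kappa T}-1}{4\kappa}\le\frac49\,\mathcal C_{g,b,\sigma}(\bar\eta).
\]

\end{document}
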